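# State-space Models with a Single Decay Rate are Universal Approximators: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

State-space models alternate linear recurrences with element-wise activations. Wang and Xue showed that they approximate every continuous causal sequence-to-sequence relationship, and that their memory decays exponentially. Existing proofs of universality invoke an approximation or representation theorem for functions of many variables. In this paper we give a short proof that uses only uniform continuity and the uniqueness of terminating digit expansions. A scalar recurrence writes the rounded inputs as the digits of one number, a one-variable function looks up the output, and an average over shifted roundings makes the error uniformly small. For targets with fading memory, one model serves all sequence lengths. We also derive the memory decay from a single estimate on increments.

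## 1 Introduction

A state-space model (SSM) [2] is linear along the time axis and nonlinear only between layers. Wang and Xue [1, Proposition 3.6] showed that such models are nevertheless universal. Their argument combines the Kolmogorov–Arnold theorem, the universal approximation theorem for feed-forward networks, and the Weierstrass theorem.

The simplest alternative known to us stores the whole input in a linear state, adds a clock, and applies a universal readout [3–6]. It leaves the approximation itself to a quoted theorem about functions of many variables. This raises the question of whether the recurrence can do that work.

It can. The recurrence $h_k=(h_{k-1}+a_k)/10$, fed the digits $2,6,3$, produces $0.2,\ 0.62,\ 0.362$. If no digit is zero, this one number records both the history and its length. Any causal function of the digits is therefore a one-variable function of the state. The remaining obstacle is that rounding a real input to a digit is discontinuous, and a counting argument removes it.

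The paper makes three contributions.

1. We prove the universality theorem of [1] without quoting any approximation theorem. The proof covers all time steps, vector inputs and outputs, and every bounded sigmoidal activation. The only nonzero recurrent matrix is a multiple of the identity.
2. We show that the same construction is independent of the sequence length when the target has fading memory.
3. We prove exponential memory decay in discrete and continuous time by one argument.

Digit codes and shifted grids are classical tools for static functions. Section 5 gives their sources, of which Kůrková [11] and Schmidt-Hieber [13] are the closest.

## 2 Background

This section fixes the model, the targets and the memory function. Throughout, $|\cdot|$ is the maximum norm.

### 2.1 State-space models

A layer maps a sequence $u$ to a sequence $v$ by

$$h_k=Wh_{k-1}+Uu_k+b,\qquad v_k=Ch_k+Du_k+b',\qquad h_0=0. \tag{1}$$

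In continuous time the first equation becomes $\dot h_t=Wh_t+Uu_t+b$. A multi-layer model applies an activation $\sigma$ to each coordinate between consecutive layers. The output of its last layer is $\hat y$.

We keep the biases, as the constructions of [1] do. The output map in (1) is only a convenience: appending $v_k$ to the state absorbs $C,D,b'$ into $W,U,b$ and adds only zero eigenvalues.

An activation is *sigmoidal* if it is bounded and $\sigma(z)\to\pm1$ as $z\to\pm\infty$. It need not be continuous or monotone.

### 2.2 Continuous causal targets

A continuous causal relationship of length $T$ has the form

$$y_k=H_k(x_1,\dots,x_k)\in\mathbb R^q,\qquad 1\le k\le T,$$

with each $H_k$ continuous. No relation between different $H_k$ is assumed. We take $x_k=(x_{k,1},\dots,x_{k,d})\in[0,1]^d$, and treat other compact domains in Remark 3.4.

Let $M$ bound all the $|H_k|$, and put

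$$\omega(\delta)=\max_{k\le T}\ \sup_{|x-x'|\le\delta}|H_k(x)-H_k(x')|.$$

By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$.

### 2.3 Memory function and stability

Following [1], feed the model a step input, which is constant from the starting time on. The *memory function* is $\hat\rho(t)=|d\hat y_t/dt|$ in continuous time and $\hat\rho(k)=|\hat y_{k+1}-\hat y_k|$ in discrete time.

A model is *stable* if the eigenvalues of every $W$ have modulus less than one (discrete time) or negative real part (continuous time). Equivalently, there are $A,\alpha>0$ such that every layer satisfies

$$\|W^k\|\le Ae^{-\alpha k},\qquad\text{respectively}\qquad \|e^{Wt}\|\le Ae^{-\alpha t}. \tag{2}$$

The eigenvalue bound in [1] must be read in this strict sense, since $h_k=h_{k-1}+x_k$ has constant memory function.

## 3 Main results

We first approximate functions of one variable. We then reduce an arbitrary target to two such functions joined by a scalar recurrence. Universality follows by substitution, and memory decay is treated last.

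### 3.1 Sigmoid sums approximate functions of one variable

A *sigmoid sum* is a function $t\mapsto a_0+\sum_{i=1}^m a_i\,\sigma(R(t-t_i))$, where the coefficients $a_i$ may be vectors.

**Proposition 3.1.** *Let $\sigma$ be sigmoidal and let $f$ be a continuous function from a compact interval to $\mathbb R^q$. For every $\eta>0$ there is a sigmoid sum $\hat f$ with $|f-\hat f|\le\eta$ on that interval.*

This fact is standard (see [15]). The proof in Appendix A.1 replaces each jump of a staircase by a steep sigmoid.

### 3.2 Scalar SSM writes the input as digits

Fix integers $n,N\ge2$ and the base $B=n+3$. Let $\phi$ be the continuous staircase on $[0,\infty)$ with

$$\phi(t)=m+1\qquad\text{for } m\le t\le m+1-\tfrac1N,\quad m=0,1,2,\dots,$$

which is affine on the open intervals in between. We call these open intervals *ramps*. For each shift $j=0,\dots,N-1$, run the scalar recurrence

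$$h^j_k=B^{-d}\,h^j_{k-1}+\sum_{p=1}^d B^{-p}\,\phi\!\Big(nx_{k,p}+\frac jN\Big),\qquad h^j_0=0. \tag{3}$$

The values of $\phi$ occurring here lie in $[1,n+1]$, so

$$0\le h^j_k\le\theta:=\frac{n+1}{n+2}<1. \tag{4}$$

**Proposition 3.2.** *For every continuous causal relationship there is a Lipschitz, piecewise linear function $\Phi:\mathbb R\to\mathbb R^q$ such that, for all inputs and all $k\le T$,*

$$\Big|H_k(x_1,\dots,x_k)-\frac1N\sum_{j=0}^{N-1}\Phi(h^j_k)\Big|\le\omega\Big(\frac1n\Big)+\frac{2Mdk}{N}. \tag{5}$$

The proof is in Appendix A.2. The function $\Phi$ is a table of the values of $H$ on a grid. A shift reads a nearby entry unless some input coordinate lands on a ramp, and each coordinate does so for at most one shift.

### 3.3 Universality of SSM

**Theorem 3.3.** *Let $\sigma$ be sigmoidal, let $H$ be a continuous causal relationship of length $T$, and let $\epsilon>0$. There is a stable three-layer state-space model such that*

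$$|y_k-\hat y_k|\le\epsilon\qquad\text{for all inputs and all }k\in\{1,\dots,T\}.$$

*Its recurrent matrices are $0$, $\lambda I_N$ and $0$, where $0<\lambda<1$ and $N=\max\{2,\lceil 6MdT/\epsilon\rceil\}$.*

The proof, in Appendix A.3, replaces $\phi$ and $\Phi$ by sigmoid sums. The resulting network has the layout of [1, Proposition 3.6]: an element-wise map, a convolution, another element-wise map, and a sum over shifts. That layout is counted there as five layers. Merging adjacent affine maps leaves three.

**Remark 3.4.** The inputs may range over any compact set of sequences. After an affine rescaling, the only change is in how the table is filled (see the end of Appendix A.2). The theorem also holds for ReLU, which represents the piecewise linear functions $\phi$ and $\Phi$ exactly on compact intervals.

Theorem 3.3 includes time-homogeneous targets. For these, [1, Proposition 3.9] adds the informal statement that the size of a Volterra-type model has no explicit dependence on $T$. We prove a precise version with the model above. A continuous causal relationship $(H_k)_{k\ge1}$ has *fading memory* (cf. [4, 5]) if

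$$\mu(L):=\sup_{k\ge L}\ \sup_x\big|H_k(x_1,\dots,x_k)-H_L(x_{k-L+1},\dots,x_k)\big|\longrightarrow0\qquad(L\to\infty).$$

**Proposition 3.5.** *Let $\sigma$ be sigmoidal and let $H$ have fading memory. For every $\epsilon>0$, a single stable three-layer model satisfies $|y_k-\hat y_k|\le\epsilon$ for all inputs and all $k\ge1$.*

See Appendix A.4. Old inputs occupy the least significant digits, so the table can ignore them. Appendix B shows that time-homogeneity alone does not give a size independent of $T$.

### 3.4 Memory decay of SSM

The next statement recovers [1, Theorem 3.13] with an explicit rate.

**Theorem 3.6.** *Consider a multi-layer model with Lipschitz activations that satisfies (2). For every $0<c_0<\alpha$,*

$$e^{c_0t}\hat\rho(t)\to0\qquad(t\to\infty).$$

*In continuous time $\hat y$ is Lipschitz on $[0,\infty)$, and the limit is taken over the times at which it is differentiable.*

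The proof is in Appendix A.5. The increments of a layer obey the layer's own linear equation without the bias, so their decay passes from each layer to the next.

## 4 Numerical illustration

The construction can be checked by hand. Take $d=1$, $T=2$, $n=7$ and $N=10$, so that the base is ten. The input $(x_1,x_2)=(0.25,0.75)$ gives the following states.

| Shift $j$ | State $h_2^j$ | On a ramp | Grid sequence with this code |
|---|---|---|---|
| 0, 1 | 0.62 | none | $(1/7,5/7)$ |
| 2 | 0.625 | $x_1$ | none |
| 3, 4, 5, 6 | 0.63 | none | $(2/7,5/7)$ |
| 7 | 0.68 | $x_2$ | $(1,5/7)$ |
| 8, 9 | 0.73 | none | $(2/7,6/7)$ |

Shift 7 shows why one recurrence is not enough: a fractional digit spills into the next position and corrupts $x_1$. Only $dk=2$ shifts meet a ramp, however. For the delay $H_1=0$, $H_2=x_1$, the average in (5) is $9/28$ and the error is $1/14$.

## 5 Related Work

**State-space models.** Wang and Xue [1] approximate each part of an exact Kolmogorov–Arnold representation, and write out the estimate for the last output $y_T$. Orvieto et al. [3] recover the history from a diagonal state by Vandermonde inversion, add a counter, and use Barron's theorem for the readout. Linear systems with nonlinear readouts go back at least to Boyd and Chua [4] and Sandberg [5]. Grigoryeva and Ortega [6] treat nilpotent and diagonal recurrences by the Stone–Weierstrass theorem. Exponential memory in linear recurrent networks is studied in [16].

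**Superpositions and digit codes.** Shifted grids with disjoint gaps come from Kolmogorov [10], and translating a single inner function comes from Sprecher [12]. Kůrková [11] observed that staircases and sufficiently many shifted grids directly give an approximate superposition with two sigmoidal hidden layers. Our averaging step is a version of her argument; see also [17] for smooth approximate superpositions. Schmidt-Hieber [13] uses the weights $B^{-p}$ and a digit lookup. His inner function is discontinuous, and his ReLU approximation is in $L^p$. Siegelmann and Sontag [14] store a stack in the digits of a recurrent neuron.

Our contribution is to combine these devices into a proof for sequences. Geometric weights turn the inner sum into a scalar recurrence. Nonzero digits replace the clock. One table then serves every shift and every time step.

## 6 Discussion

The table lists what each proof of universality constructs and what it quotes.

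| Proof | Storage of the past | Time step | Theorems quoted |
|---|---|---|---|
| Wang and Xue [1] | fitted convolution kernel | written for $k=T$ | Kolmogorov–Arnold, Cybenko, Weierstrass |
| Orvieto et al. [3] | Vandermonde system | counter and gluing | Barron |
| Delay line with a network readout | shift matrix | added clock | multivariate universal approximation |
| This paper | digits | number of digits | none |

The delay-line proof is short on the page because it quotes the static case of the result. In full, it also needs Hahn–Banach, Riesz representation and Fourier uniqueness [7], or Stone–Weierstrass together with a one-variable lemma like Proposition 3.1 [8]. Monico's elementary substitute [9] uses three hidden layers and a continuous increasing activation. In our proof, storage, timing and the reduction to one variable are all done by recurrence (3), and are verified by reading digits and counting shifts.

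## 7 Conclusion

The universality of state-space models follows from the explicit inequality (5) and the approximation of a step by a sigmoid. A single decay rate suffices. The approximating models are stable, so with an activation such as $\tanh$ the same family is universal and has exponentially decaying memory.

## Appendix A. Proofs

Sections A.1–A.3 form the complete proof of universality.

### A.1 Proof for Proposition 3.1

Put $s=(1+\sigma)/2$, $S=\sup|s|$ and $\gamma=\eta/(3+S)$. Cut the interval at $t_0<\dots<t_m$ into pieces of equal length $\ell$, on each of which $f$ varies by at most $\gamma$. The staircase

$$f(t_0)+\sum_{i=1}^m\big(f(t_i)-f(t_{i-1})\big)\mathbf 1[t\ge t_i]$$

is within $\gamma$ of $f$. Obtain $\hat f$ by replacing each indicator with $s(R(t-t_i))$.

For a given $t$, at most one $t_i$ satisfies $|t-t_i|<\ell/2$, and its term changes by at most $(1+S)\gamma$. The other terms change in total by at most $m\gamma\sup_{|z|\ge R\ell/2}|s(z)-\mathbf 1[z\ge0]|$, which is at most $\gamma$ for large $R$. Hence $|f-\hat f|\le(3+S)\gamma=\eta$. ∎

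### A.2 Proof for Proposition 3.2

*The table.* To each grid sequence $g=(g_1,\dots,g_k)$, with $1\le k\le T$ and $g_i\in\{0,\frac1n,\dots,1\}^d$, assign

$$\operatorname{code}(g)=\sum_{i=1}^k\sum_{p=1}^d(ng_{i,p}+1)\,B^{-d(k-i)-p}.$$

This is a base-$B$ fraction with $dk$ digits, none of them zero, so it determines both $k$ and $g$. Set $\Phi(\operatorname{code}(g))=H_k(g)$. Interpolate linearly between these finitely many points and extend by constants. Then $\Phi$ is Lipschitz and $|\Phi|\le M$.

*Good shifts.* Fix $x=(x_1,\dots,x_k)$. Call $j$ *good* if none of the $dk$ numbers $nx_{i,p}+j/N$ lies on a ramp. For such $j$, put $g_{i,p}=\lfloor nx_{i,p}+j/N\rfloor/n$. Then $g$ is a grid sequence with $|g-x|\le1/n$, and unrolling (3) gives $h^j_k=\operatorname{code}(g)$. Therefore $|\Phi(h^j_k)-H_k(x)|\le\omega(1/n)$.

*Bad shifts.* Modulo one, the ramps form a single open arc of length $1/N$. For fixed $(i,p)$, the $N$ numbers $nx_{i,p}+j/N$ are equally spaced around the circle, so at most one lies on this arc. Thus at most $dk$ shifts are bad, and each has $|\Phi(h^j_k)-H_k(x)|\le2M$. Averaging over $j$ gives (5). ∎

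For Remark 3.4, suppose $H_k$ is defined only on a compact set $X_k\subset[0,1]^{dk}$ of prefixes. Set $\Phi(\operatorname{code}(g))=H_k(x')$ for some $x'\in X_k$ with $|x'-g|\le1/n$, and use the value $0$ if there is none. The same proof gives (5) with $\omega(2/n)$ in place of $\omega(1/n)$.

### A.3 Proof for Theorem 3.3

Take $N$ as in the statement and $n$ so large that $\omega(2/n)\le\epsilon/3$. The error in (5) is then at most $2\epsilon/3$.

Let $\Lambda$ be a Lipschitz constant of $\Phi$, and choose $0<\eta\le1$ with $(1+\Lambda)\eta\le\epsilon/3$. By Proposition 3.1 there are sigmoid sums $\hat\phi$ and $\hat\Phi$ within $\eta$ of $\phi$ on $[0,n+1]$ and of $\Phi$ on $[-1,2]$. Let $\hat h^j_k$ solve (3) with $\hat\phi$ in place of $\phi$, and set

$$\hat y_k=\frac1N\sum_{j=0}^{N-1}\hat\Phi(\hat h^j_k).$$

This is a three-layer model. The first layer has $W=0$ and outputs the arguments of the sigmoids in all the $\hat\phi(nx_{k,p}+j/N)$. The second has $W=B^{-d}I_N$ and state $(\hat h^j_k)_j$, and outputs the arguments of the sigmoids in all the $\hat\Phi(\hat h^j_k)$. The third has $W=0$ and forms $\hat y_k$.

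For every $k$ we have $|\hat h^j_k-h^j_k|\le\eta\sum_{r\ge1}B^{-r}\le\eta$. By (4), $\hat h^j_k\in[-1,2]$, so

$$|\hat\Phi(\hat h^j_k)-\Phi(h^j_k)|\le\eta+\Lambda\eta\le\epsilon/3. \tag{6}$$

Together with (5), this gives $|y_k-\hat y_k|\le\epsilon$. ∎

### A.4 Proof for Proposition 3.5

Choose $L$ with $\mu(L)\le\epsilon/2$. Carry out the construction for length $L$ and tolerance $\epsilon/2$, with one change to the table. The codes are distinct multiples of $B^{-dL}$, and $\theta<1$, so the intervals

$$J_g=\big[\operatorname{code}(g),\ \operatorname{code}(g)+\theta B^{-dL}\big]$$

are disjoint. Give $\Phi$ its table value on the whole of $J_g$, and interpolate between the intervals. The estimates for $k\le L$ are unchanged.

For $k>L$, the state $h^j_k$ equals the state produced by the last $L$ inputs alone, plus $B^{-dL}h^j_{k-L}$. If $j$ is good for those inputs and $g$ is their rounding, then $h^j_k\in J_g$ by (4). At most $dL$ shifts are bad, and (6) holds for every $k$. Hence $\hat y_k$ is within $\epsilon/2$ of $H_L(x_{k-L+1},\dots,x_k)$, which is within $\epsilon/2$ of $y_k$. ∎

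### A.5 Proof for Theorem 3.6

Fix $c$ with $c_0<c<\alpha$. Write $\Delta v_t=(v_{t+\tau}-v_t)/\tau$, where $\tau=1$ in discrete time and $0<\tau\le1$ in continuous time. Say that $v$ *settles* if $|\Delta v_t|\le A'e^{-ct}$ with $A'$ independent of $t$ and $\tau$. Here $t\ge1$ in discrete time and $t\ge0$ in continuous time.

The step input settles, since its increments vanish. Sums, affine maps and Lipschitz maps preserve the property. It remains to show that the state $h$ of a layer settles whenever its input $u$ does. Taking increments removes the bias, so in the two settings

$$\Delta h_k=W^k\Delta h_0+\sum_{i=1}^kW^{k-i}U\Delta u_i,\qquad \Delta h_t=e^{Wt}\Delta h_0+\int_0^te^{W(t-s)}U\Delta u_s\,ds.$$

In continuous time $u$ is Lipschitz, so $h$ is $C^1$ and $\Delta h_0$ is bounded uniformly in $\tau$. By (2), each right-hand side is $O(e^{-ct})$, because $e^{-(\alpha-c)r}$ is summable and integrable over $r\ge0$.

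By induction over the layers, $\hat y$ settles. Letting $\tau\to0$ in continuous time, we obtain $\hat\rho(t)=O(e^{-ct})$ in both settings. Since $c>c_0$, the theorem follows. ∎

## Appendix B. Limitations

The table has at least $(n+1)^{dT}$ entries, and the state must be resolved to $dT$ digits, so the construction is not a practical design. The delay-line proof, at the price of its quoted theorem, gives two layers and a recurrent dimension independent of $\epsilon$. Like the statements in [1], our universality results are in discrete time.

The linear growth of $N$ with $T$ cannot be avoided for continuous activations, even for time-homogeneous targets. Take continuous functions $\psi_l:[0,1]\to[0,1]$, $l\ge1$, with disjoint supports and points $z_l$ where $\psi_l(z_l)=1$. The target

$$H_k=\sum_{l=1}^{k-1}\psi_l(x_k)\,x_{k-l}$$

is bounded by one, causal, time-homogeneous, and continuous at every length.

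Let $T\ge3$, and suppose the layers with $W\ne0$ have at most $T-2$ state coordinates in total. The Borsuk–Ulam theorem [18], which we use only here, says that every continuous map $S^r\to\mathbb R^r$ identifies two antipodal points. Hence two opposite points $x$ and $\mathbf 1-x$ on the boundary of $[0,1]^{T-1}$ give these coordinates the same values at time $T-1$.

Choose $i$ with $x_i\in\{0,1\}$, and continue both inputs with $z_{T-i}$. The model gives the same output for both, while the targets differ by one. Any error below $1/2$ therefore requires at least $T-1$ recurrent coordinates.
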